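# Robust Learning with Distributional Search: Expectiles Are the Only Law-invariant Coherent Risks That Are Always Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse robust learning applies a risk measure to the loss under random perturbations, and may also search a family of perturbation distributions for the least favourable one. We determine which law-invariant coherent risk measures make this objective learnable. The setting is agnostic, with finitely many labels and $k$ actions, known perturbation families, and predictors that may be improper and randomised.

All classes of finite VC-type dimension $d$ are learnable, for all bounded losses and all families, **if and only if the risk is an expectile**, counting the mean and the worst case as expectiles. In that case $\tilde O(k^2d/\varepsilon^2)$ examples suffice. The entropic value-at-risk (EVaR) objective of PRASS fails at every tail level in $(0,1)$. A class of dimension one that may abstain is unlearnable under suitable families of planar Gaussians with non-convex sets of means. Learnability returns for the 0–1 loss, and for continuous risks when the families are closed under mixtures. All guarantees are information-theoretic.

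## 1 Introduction

Probabilistic robustness asks a model to withstand most perturbations rather than all of them [Robey *et al.*, 2022]. The PRASS framework [Zhang *et al.*, 2024] strengthens this in two ways. It measures the loss around each input by EVaR, and it searches a family $\mathcal P$ of Gaussians for the worst perturbation distribution. With tail level $\gamma$, its objective is

$$\mathbb E_{(x,y)}\ \sup_{p\in\mathcal P}\ \inf_{\zeta>0}\ \frac1\zeta\ln\frac{\mathbb E_{\delta\sim p}\,e^{\zeta\ell(f(x+\delta),y)}}{\gamma}. \tag{1}$$

A main motivation is that risk-averse objectives should generalise better than adversarial risk. However, the bound given for PRASS concerns one perturbation distribution and has constants exponential in $\zeta$. It does not say whether (1) can be learned, or which risk measures can safely be combined with a search. The question has become sharper now that worst-case robust binary classification is known to be learnable at the classical VC rate [Montasser, 2026; Hanneke and Shaeiri, 2026].

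We answer it for finitely many labels and actions, allowing improper randomised predictors. Our contributions are as follows.

**(C1)** Among law-invariant coherent risks, exactly the expectiles, including the mean and the worst case, keep every finite-dimensional class learnable for every bounded loss and every search family (Theorem 3).

**(C2)** Objective (1) admits no sample bound in terms of the dimension of the class. The counterexample uses isotropic Gaussians in the plane with a non-convex set of means, and a classifier that may abstain at a cost below $1/2$ (Theorem 2). The same class and loss are learnable under adversarial risk. Relaxing the worst case can therefore destroy learnability.

**(C3)** For $k$ actions and dimension $d$, $\tilde O(k^2d/\varepsilon^2)$ examples suffice for expectiles and tilted risks with any bounded loss, and for every law-invariant coherent risk with the 0–1 loss (Theorem 1). The bound does not depend on the family, the risk level or the input dimension.

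**(C4)** Exchanging the supremum and infimum in (1) gives an objective that is learnable from $\tilde O(k^2d/\varepsilon^3)$ examples (Theorem 4). Zhang *et al.* present the two orders as equivalent in their Eqs. 10 and 11. In general they differ even in whether they can be learned.

## 2 Related Work

**Worst-case Robustness.** Montasser *et al.* [2019] showed that VC classes are robustly learnable, though only improperly. Montasser [2026] and Hanneke and Shaeiri [2026] used bagging to obtain bounds linear in the VC dimension, and the latter proved the optimal agnostic rate. Our Lemma 1 builds on the binomial bagging and leave-one-out counting argument of Hanneke and Shaeiri. For binary worst-case robustness their bound is sharper than ours by logarithmic factors.

**Probabilistic and Distributional Robustness.** For one perturbation distribution, Raman *et al.* [2023] learn Lipschitz functions of the error probability, at a cost quadratic in the Lipschitz constant. EVaR is not Lipschitz in that probability. Dong *et al.* [2020] introduced a search over distributions with the mean as the risk. Ahmadi *et al.* [2024] bounded its sample complexity for the 0–1 loss when each family has boundedly many members or representatives. Li *et al.* [2023] study tilted risks.

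**Agnostic Reductions.** Hopkins *et al.* [2024] run a realisable learner on all labellings of a sample and validate the outputs. We use their idea, restricting the labellings at each scale and validating by chaining to obtain the near-optimal rate.

**Expectiles.** Expectiles [Newey and Powell, 1987; Bellini *et al.*, 2014] are the elicitable coherent risks [Weber, 2006; Ziegel, 2016]. Together with the worst case, they are the only law-invariant coherent risks that are quasi-convex under mixtures [arXiv:2612.14483, Proposition 5.1]. Lemma 4 is a three-point version of that fact. Our contribution is to show that this property decides robust learnability.

## 3 Preliminaries

**Risk Measures.** A *law-invariant coherent risk* $\rho$ acts on bounded random variables on an atomless probability space. It depends only on the law, is monotone, subadditive and positively homogeneous, and satisfies $\rho(X+c)=\rho(X)+c$. From now on *coherent* includes law invariance. We write $\rho(\mu)$ for the risk of a law $\mu$, and $\varphi(q)=\rho(\mathrm{Bern}(q))$.

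We use two standard facts [Kusuoka, 2001; Jouini *et al.*, 2006; Föllmer and Schied, 2016, Chapter 4]. First, conditional expectation never increases $\rho$, so $\rho(X)\ge\mathbb EX$. Second, there is a set $\Psi$ of continuous, concave, nondecreasing functions with $\psi(0)=0$ and $\psi(1)=1$ such that

$$\rho(X)=\sup_{\psi\in\Psi}\int_0^1\psi\big(\mathbb P(X>t)\big)\,dt\qquad(0\le X\le1). \tag{2}$$

Hence $\varphi=\sup_{\Psi}\psi$, and $\rho$ is lower semicontinuous on the laws on a fixed finite set. Each $\psi$ is subadditive, so for laws on $[0,1]$,

$$|\rho(\mu)-\rho(\mu')|\le\varphi\big(\mathrm{TV}(\mu,\mu')\big). \tag{3}$$

We call $\rho$ *continuous* if $\varphi(q)\to0$ as $q\to0$.

The *tilted risk* is $T_\zeta(X)=\zeta^{-1}\ln\mathbb Ee^{\zeta X}$ for $\zeta>0$. For $\gamma\in(0,1)$,

$$\mathrm{EVaR}_\gamma(X)=\inf_{\zeta>0}\Big\{T_\zeta(X)+\frac{\ln(1/\gamma)}{\zeta}\Big\},\qquad \mathrm{CVaR}_\gamma(X)=\inf_t\Big\{t+\frac{\mathbb E(X-t)_+}{\gamma}\Big\}.$$

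Both are coherent, with $\mathrm{CVaR}_\gamma\le\mathrm{EVaR}_\gamma$ [Ahmadi-Javid, 2012]. Both are at least $\mathbb E[X\mid E]$ whenever $\mathbb P(E)\ge\gamma$. Both are continuous, since $\zeta=\ln(1/q)$ gives $\varphi(q)\le\ln(2/\gamma)/\ln(1/q)$.

**Definition 1.** For $1\le\kappa<\infty$, the *expectile* $e_\kappa(X)$ is the unique $e$ with $\kappa\,\mathbb E(X-e)_+=\mathbb E(e-X)_+$. Thus $e_1$ is the mean. We also count $e_\infty=\operatorname{ess\,sup}$ as an expectile. All of these are coherent.

**Learning with Distributional Search.** Let $\mathcal X$ be an input space, $\mathcal Y$ a finite label set and $\mathcal A$ a set of $k\ge2$ actions. The loss is $\ell:\mathcal A\times\mathcal Y\to[0,1]$, and $V$ denotes its range together with $0$. A class $\mathcal H\subseteq\mathcal A^{\mathcal X}$ has *dimension at most* $d\ge1$ if, for every action $a$, the sets $\{h=a\}$ with $h\in\mathcal H$ have VC dimension at most $d$.

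Each input $x$ has a nonempty *search family* $\mathcal P(x)$ of laws for the perturbed input, known to the learner. The families are *additive* if each $\mathcal P(x)$ is the translate by $x$ of one family $\mathcal P$.

A *predictor* $F$ assigns to each $z\in\mathcal X$ a probability vector $F(z)$ on $\mathcal A$. Let $\mu(F,p,y)$ be the law of $\ell(a,y)$ when $z\sim p$ and $a\sim F(z)$. For an example $\xi=(x,y)$ and a data distribution $\mathcal D$, put

$$L_\rho(F,\xi)=\sup_{p\in\mathcal P(x)}\rho\big(\mu(F,p,y)\big),\qquad R(F)=\mathbb E_{\xi\sim\mathcal D}\,L_\rho(F,\xi). \tag{4}$$

The predictor's own randomness is thus charged inside the risk. For EVaR, additive families and deterministic predictors, (4) is (1).

**Definition 2.** A learner *achieves accuracy $\varepsilon$ from $n$ examples* if, for every $\mathcal D$, it maps $n$ i.i.d. examples to a predictor with $R(\hat F)\le\inf_{h\in\mathcal H}R(h)+\varepsilon$ with probability at least $3/4$. The problem is *learnable* if every $\varepsilon>0$ is achievable from some finite $n$.

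Repetition and validation raise the confidence in the usual way. We make the customary measurability assumptions of VC theory on classes, suprema and selection rules. The letter $C$ denotes absolute constants.

## 4 Methodology

### 4.1 Learning with Mixture-stable Risks

**Definition 3.** A map $\rho$ from the laws on $V$ to $[0,1]$ is *mixture-stable* if:

- **(M)** it is monotone under first-order stochastic dominance;
- **(Q)** $\rho(t\mu+(1-t)\mu')\le\max\{\rho(\mu),\rho(\mu')\}$ for $t\in[0,1]$;
- **(D)** $\rho((1-t)\mu+t\delta_0)\ge\rho(\mu)-t$ for $t\in[0,1]$.

By (2), every coherent risk satisfies (M) and (D). Property (Q) is weaker than convexity, so an average of good predictors can still have a poor value of $R$. We therefore average only hypotheses that meet a common list of constraints.

**Clipped Bagging.** The input is a parameter $\alpha\in(0,1/k)$ and $m$ triples $(\xi_i,\tau_i,b_i)$, where $\tau_i\in[0,1]$ is a budget and $b_i$ is a bit. Each example $\xi$ may carry its own mixture-stable risk $\rho_\xi$, and we write $L(F,\xi)=L_{\rho_\xi}(F,\xi)$.

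For each $T\subseteq[m]$, a fixed rule that sees only the data indexed by $T$ selects $h_T\in\mathcal H$ with

$$L(h_T,\xi_i)\le\tau_i\quad\text{for all }i\in T\text{ with }b_i=1.$$

If there is no such hypothesis, it selects an arbitrary one. The output $F$ is defined by

$$f(z)_a=2^{-m}\sum_{T}\mathbb 1[h_T(z)=a],\qquad F(z)_a=\frac{(f(z)_a-\alpha)_+}{\sum_{a'}(f(z)_{a'}-\alpha)_+}. \tag{5}$$

**Lemma 1.** *Let $\mathcal H$ have dimension at most $d$, and fix $h^*\in\mathcal H$. Draw $\xi_i\sim\mathcal D$ and uniform $\tau_i\in[0,1]$ independently, and use the true bits $b_i=\mathbb 1[L(h^*,\xi_i)\le\tau_i]$. Then, in expectation over the sample and a fresh $\xi$,*

$$\mathbb E\big(L(F,\xi)-L(h^*,\xi)-(k+1)\alpha\big)_+\le\frac{4kd\,\log_2\big(C(m+1)/\alpha^2\big)}{\alpha(m+1)}.$$

The learner does not know the true bits of a near-optimal $h^*$. However, a coarse predictor either beats $h^*$ already or predicts most of these bits. Guessing the remaining bits, one scale at a time, produces a tree of predictors.

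For $\varepsilon\in(0,1/2]$, put $J=\lceil\log_2(4/\varepsilon)\rceil$ and $\Delta_j=2^{-j}$. In a tree of predictors of depth at most $J$, call a path $F_0,\dots,F_t$ from the root *good* for $h^*$ if:

1. $\mathbb E_\xi(L(F_j,\xi)-L(h^*,\xi))_+\le\Delta_j$ for all $j\le t$;
2. $R(F_j)\ge R(h^*)$ for all $j<t$;
3. $t=J$ or $R(F_t)<R(h^*)$.

**Lemma 2.** *Let $L$ be any $[0,1]$-valued objective with expectation $R$. Suppose a given tree has at most $e^{H_j}$ nodes at depth $j$ and contains a good path for $h^*$. Then*

$$n'\ge(64J/\varepsilon)^2\max_{1\le j\le J}\Delta_j\big(H_j+\ln(16J)\big)$$

*fresh examples suffice to select, without knowing $h^*$, a node with $R(\hat F)\le R(h^*)+3\varepsilon/4$ with probability at least $7/8$.*

These lemmas give the upper bound. All three proofs are in Appendix A.

**Theorem 1.** *Let $\rho$ be mixture-stable and let $\mathcal H$ have dimension at most $d$. For all search families and all $\varepsilon\in(0,1/2]$, accuracy $\varepsilon$ is achievable from*

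$$O\!\left(\frac{k^2d}{\varepsilon^2}\log^5\frac{kd}{\varepsilon}\right)$$

*examples, with an absolute implied constant. This applies in particular to:*

- *every expectile and every tilted risk, with any loss;*
- *every coherent risk, including EVaR at every level, with a $\{0,1\}$-valued loss.*

For fixed $k$ the bound is optimal up to logarithms. Indeed, take the binary 0–1 loss and $\mathcal P(x)=\{\delta_x\}$. Then $R(h)$ is the ordinary error, and $R(F)$ is at least the ordinary error for each listed risk. The classical $\Omega(d/\varepsilon^2)$ lower bound therefore applies.

**Remark 1.** Suppose $\rho$ is coherent and continuous, $\mathcal X$ is Euclidean, and all families consist of Gaussians with covariance at least $\sigma^2I$ for some $\sigma>0$. Then the output can be made deterministic without further examples. Partition $\mathcal X$ into small cubes, and in each cube play $a$ on a subset of volume $\int_{\text{cube}}F(z)_a\,dz$. Each loss law changes in total variation by at most $\|p-\bar p\|_1$, where $\bar p$ is the cube-wise average of the density. This tends to zero uniformly in $p$ as the cubes shrink, and (3) applies.

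### 4.2 Theoretical Limits of Generalisation

The hard problem is classification with abstention. Let $\mathcal A=\{0,\bot,1\}$. For a label $y\in\{0,1\}$, a correct answer costs $0$, a wrong answer costs $1$, and abstaining costs $c_y\in(0,1)$. Further labels are allowed. On $\mathcal X=\mathbb R^2$, let $g(t)=\mathbb 1[t>0]$ and

$$\mathcal H_\bot=\{h_v:v\in\mathbb R\},\qquad h_v(z)=\begin{cases}\bot,&z_1<v,\\ g(z_2),&z_1\ge v.\end{cases}$$

For each $a$ the sets $\{h_v=a\}$ are nested, so $\mathcal H_\bot$ has dimension one.

The obstruction is as follows. Suppose that always abstaining and always answering are both acceptable, while some intermediate answer rate is not. A good predictor abstains on the left and answers on the right, so it crosses the bad rate somewhere. It must cross at a place that the search never visits, and a finite sample cannot identify that place.

To make this precise, call a randomised map $r$ from $\mathbb R$ to $\mathcal A$ a *rule*. We also write $\bot$ for the rule that always abstains. Let $\rho(r;\nu,y)$ be the risk of the loss of $r$ against label $y$ on an input drawn from $\nu$. A *probe* $P$ is a finitely supported distribution on pairs $(\nu,y)$, and $P(r)=\mathbb E_P\,\rho(r;\nu,y)$. Given laws $\nu_0,\nu_1$ on $\mathbb R$, let $\theta(r)$ be the probability that $r$ answers under $\bar\nu=(\nu_0+\nu_1)/2$.

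**Definition 4.** A *barrier* consists of laws $\nu_0,\nu_1$, probes $P_{\rm left},P_{\rm right}$ and numbers $\theta^*,\eta\in(0,1)$ such that, for every rule $r$:

- **(B1)** $\rho(g;\nu_y,y)\le c_y$ for $y=0,1$;
- **(B2)** if $\theta(r)=\theta^*$, then $\rho(r;\nu_y,y)\ge c_y+\eta$ for some $y\in\{0,1\}$;
- **(B3)** $P_{\rm left}(r)\ge P_{\rm left}(\bot)+\eta\,\theta(r)$;
- **(B4)** if $\theta(r)\le\theta^*$, then $P_{\rm right}(r)\ge P_{\rm right}(g)+\eta$.

**Lemma 3.** *Let $\rho$ be coherent and admit a barrier. Let $K$ be a law on $\mathbb R$ with a density, such that $\varphi(K\{|u|\ge\Gamma\})\to0$ as $\Gamma\to\infty$. Then $\mathcal H_\bot$ is unlearnable for some search families. Their members are products of a translate of $K$ with a law that occurs in the barrier.*

Two overlapping Gaussians form a barrier for EVaR and for CVaR, which gives the following.

**Theorem 2.** *Let $\rho$ be $\mathrm{EVaR}_\gamma$ or $\mathrm{CVaR}_\gamma$ with $\gamma\in(0,1)$. Let $\mathcal Y=\{0,1\}$ and $c_0=c_1=c\in(0,1/2)$.*

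*(a) There are search families of identity-covariance Gaussians for which $\mathcal H_\bot$ is unlearnable.*

*(b) There is $\varepsilon_0=\varepsilon_0(\gamma,c)>0$ with the following property. For every $n$ and every neighbourhood of the origin, there is an additive family of isotropic Gaussians, with a common variance and with means in that neighbourhood, for which accuracy $\varepsilon_0$ is not achievable from $n$ examples.*

The Gaussians here are untruncated, and the sets of means are unions of segments.

**Remark 2.** The failure persists for real-valued scores and a bounded Lipschitz loss, the setting of Zhang *et al.* [2024]. Give a score $s$ the loss $\Lambda((2y-1)s)$, where $\Lambda$ interpolates linearly through $(-1,1),(0,c),(1,c),(2,0)$ and is constant outside $[-1,2]$. This loss is monotone and 1-Lipschitz. The scores $-2,0,2$ reproduce the actions $0,\bot,1$. Rounding $s$ to $0$ if $|s|\le1$, and to $2\operatorname{sign}(s)$ otherwise, increases neither label's loss. So the additional scores do not help the learner.

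The next lemma shows that abstention exposes every coherent risk other than the expectiles.

**Lemma 4.** *If a coherent risk $\rho$ is not an expectile, there are $q,\theta^*\in(0,1)$ such that $c=\varphi(q)<1$ and*

$$\rho\big((1-\theta^*)\delta_c+\theta^*\,\mathrm{Bern}(q)\big)>c.$$

**Theorem 3.** *For a law-invariant coherent risk $\rho$, the following are equivalent.*

1. *Every class of finite dimension is learnable, for all finite action and label sets, all losses and all search families.*
2. *The class $\mathcal H_\bot$ is learnable for all losses with at most three labels and all search families.*
3. *$\rho=e_\kappa$ for some $\kappa\in[1,\infty]$.*

The proofs for this subsection are in Appendix B.

### 4.3 Restoring Learnability via Mixtures

Theorem 3 requires the laws of acceptable risk to be closed under mixtures. For continuous risks, it is enough instead that the search families are closed under mixtures.

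**Theorem 4.** *Let $\mathcal H$ have dimension at most $d$, with any loss as in Section 3.*

*(a) If $\rho$ is coherent and continuous, and every $\mathcal P(x)$ is closed under finite mixtures, then the problem is learnable.*

*(b) For arbitrary search families, $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2]$, the exchanged objective*

$$L^{\rm ex}(F,\xi)=\inf_{\zeta>0}\ \sup_{p\in\mathcal P(x)}\Big\{T_\zeta\big(\mu(F,p,y)\big)+\frac{\ln(1/\gamma)}\zeta\Big\}$$

*can be learned to accuracy $\varepsilon$ from $O\big(k^2d\,\varepsilon^{-3}\log^5(kd/\varepsilon)\big)$ examples, uniformly in $\gamma$.*

The proof is in Appendix C. Comparing part (a) with Theorem 2, an adversary that may mix Gaussians can be easier to learn against than one that must choose a single Gaussian.

## 5 Conclusion

With finitely many actions and labels and randomised improper predictors, the expectiles are exactly the law-invariant coherent risks that preserve learnability under every distributional search and every bounded loss. EVaR has the classical rate, up to logarithms, for the binary 0–1 loss. A third loss value can make it unlearnable, and exchanging the search with the choice of tilt repairs this.

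Our learners are not computationally efficient. We do not know whether the factor $k^2$, or the exponent $3$ in Theorem 4(b), is necessary. We also leave open whether (1) has a sample bound independent of the input dimension, for general bounded losses, when the Gaussian means fill a convex set.

## Appendix A: Proofs for Section 4.1

We use two facts about set systems of VC dimension at most $d$.

- Every probability measure is approximated within $t\in(0,1)$, on all the sets at once, by the empirical measure of at most $Cd/t^2$ points [Li *et al.*, 2001].
- There are at most $(eM/d)^d$ traces on $M\ge d$ points (Sauer's lemma).

### A.1 Proof of Lemma 1

Fix $m+1$ triples with true bits, write $\rho_i=\rho_{\xi_i}$, and let $T$ be a uniformly random subset of $[m+1]$. Let $f_i$ and $F_i$ be given by (5) with triple $i$ removed, so that $f_i(z)_a=\mathbb P(h_T(z)=a\mid i\notin T)$. Call $i$ *bad* if

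$$L(h^*,\xi_i)\le\tau_i<L(F_i,\xi_i)-(k+1)\alpha .$$

We bound the number of bad indices for every fixed sample.

**Step 1: finite witnesses.** Choose $p_i\in\mathcal P(x_i)$ such that $\mu_i=\mu(F_i,p_i,y_i)$ has $\rho_i(\mu_i)\ge L(F_i,\xi_i)-\alpha$. For each action $a$, put

$$\pi_{ia}=\int F_i(z)_a\,dp_i,\quad A_{ia}=\{z:f_i(z)_a>\alpha\},\quad s_{ia}=p_i(A_{ia}),\quad Y_{ia}(h)=p_i\big(A_{ia}\cap\{h=a\}\big).$$

The denominator in (5) is at least $1-k\alpha$. Therefore

$$\mathbb E[Y_{ia}(h_T)\mid i\notin T]=\alpha s_{ia}+\int(f_i(z)_a-\alpha)_+\,dp_i\ \ge\ \alpha s_{ia}+(1-k\alpha)\pi_{ia}.$$

If $s_{ia}>0$, choose an empirical measure $\hat p_{ia}$ on at most $Cd/\alpha^2$ points that approximates $p_i(\cdot\mid A_{ia})$ within $\alpha/4$ on all sets $\{h=a\}$. Define $W_{ia}(h)=s_{ia}\big(\hat p_{ia}\{h=a\}-\alpha/4\big)_+$. If $s_{ia}=0$, define $W_{ia}=0$. Then $0\le W_{ia}\le Y_{ia}\le s_{ia}$ and $W_{ia}\ge Y_{ia}-\alpha s_{ia}/2$, so

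$$\mathbb E[W_{ia}(h_T)\mid i\notin T]\ge\alpha s_{ia}/2+(1-k\alpha)\pi_{ia}. \tag{6}$$

Let $\omega_i(h)$ be the law that gives mass $W_{ia}(h)$ to $\ell(a,y_i)$ for each $a$, and the remaining mass to $0$. It is stochastically dominated by $\mu(h,p_i,y_i)$. By (M),

$$\rho_i(\omega_i(h))\le L(h,\xi_i). \tag{7}$$

**Step 2: a bad index is often witnessed.** Let $i$ be bad, and condition on $i\notin T$. Let $G$ be the event $\rho_i(\omega_i(h_T))\le\tau_i$. We claim that $\mathbb P(G^c)>\alpha/2$.

Suppose otherwise. Then (6) and $W_{ia}\le s_{ia}$ give, for every $a$,

$$\mathbb E[W_{ia}(h_T)\mid G]\ge\mathbb E[W_{ia}(h_T)\mathbb 1_G]\ge(1-k\alpha)\pi_{ia}.$$

So the mixture $\bar\omega=\mathbb E[\omega_i(h_T)\mid G]$ dominates $(1-k\alpha)\mu_i+k\alpha\delta_0$. By (Q), (M) and (D),

$$\tau_i\ge\rho_i(\bar\omega)\ge\rho_i(\mu_i)-k\alpha\ge L(F_i,\xi_i)-(k+1)\alpha,$$

which contradicts badness.

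**Step 3: counting.** Let $S(h)=\{i:b_i=1,\ \rho_i(\omega_i(h))>\tau_i\}$. This set is determined by the traces of the $k$ sets $\{h=a\}$, each on at most $C(m+1)d/\alpha^2$ points. By Sauer's lemma it takes at most $\Pi=(C(m+1)/\alpha^2)^{kd}$ values.

The hypothesis $h^*$ meets all the constraints, so $h_T$ meets those indexed by $T$. By (7), $S(h_T)\cap T=\emptyset$. A fixed set $S$ avoids $T$ with probability $2^{-|S|}$, so $\mathbb E\,2^{|S(h_T)|}\le\Pi$. Jensen's inequality gives $\mathbb E|S(h_T)|\le\log_2\Pi$.

By Step 2, each bad index lies in $S(h_T)$ with probability at least $\alpha/4$. Hence at most $(4/\alpha)\log_2\Pi$ indices are bad.

Now draw the triples at random. Integrating over $\tau_i$, which is independent of $(F_i,\xi_i)$, shows that each index is bad with probability equal to the expectation in the lemma. Summing over the $m+1$ indices completes the proof. ∎

### A.2 Proof of Lemma 2

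Put $\eta=\varepsilon/(64J)$ and $\lambda_j=\eta/\Delta_j$. Since $\varepsilon/8<\Delta_J\le\varepsilon/4$, we have $\lambda_j\le1/8$. For an edge entering depth $j$, let

$$X=L(\text{child},\xi)-L(\text{parent},\xi),\qquad Y=X+\lambda_j|X|.$$

The *score* of a node is the sum of the empirical means $\hat{\mathbb E}Y$ along its path from the root. Select a node $\hat F$ of least score.

We have $e^{v-v^2}\le1+v$ for $v\ge-1/2$, and $e^v\le1+v+v^2$ for $|v|\le1$. As $X^2\le|X|$, these give

$$\mathbb Ee^{-\lambda_jY}\le e^{-\lambda_j\mathbb EX},\qquad \mathbb Ee^{\lambda_jY}\le e^{\lambda_j(\mathbb EX+4\lambda_j\mathbb E|X|)}.$$

By the exponential Markov inequality, each side of

$$\mathbb EX-\eta\le\hat{\mathbb E}Y\le\mathbb EX+4\lambda_j\mathbb E|X|+\eta$$

fails with probability at most $e^{-n'\lambda_j\eta}\le e^{-H_j}/(16J)$. So both sides hold on all edges with probability at least $7/8$.

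Let $X_1,\dots,X_t$ be the increments of the good path. Comparing the scores of $\hat F$ and $F_t$ gives

$$R(\hat F)\le R(F_t)+2J\eta+4\sum_{j=1}^t\lambda_j\mathbb E|X_j|.$$

The identity $|u|=2u_+-u$ gives $\mathbb E|L(F_j,\xi)-L(h^*,\xi)|\le2\Delta_j+R(h^*)-R(F_j)$. Write $G=(R(h^*)-R(F_t))_+$. It follows that $\mathbb E|X_j|\le6\Delta_j$ for $j<t$, and $\mathbb E|X_t|\le6\Delta_t+G$. Therefore

$$R(\hat F)\le R(F_t)+G+26J\eta\le R(h^*)+\Delta_J+26J\eta\le R(h^*)+3\varepsilon/4.\qquad∎$$

### A.3 Proof of Theorem 1

Fix $h^*$ with $R(h^*)\le\inf_{\mathcal H}R+\varepsilon/4$. For $1\le j\le J$, put

$$\alpha_j=\frac{\Delta_j}{2(k+1)},\qquad m_j=\lceil A/\Delta_j^2\rceil,\qquad A=C_1k^2dJ\ln(kd/\varepsilon).$$

For a large absolute constant $C_1$, the bound in Lemma 1 at $(\alpha_j,m_j)$ is at most $\Delta_j/(32J)$. By Markov's inequality, the output $F_j$ obtained from the true bits satisfies

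$$\mathbb E_\xi\big(L(F_j,\xi)-L(h^*,\xi)\big)_+\le\Delta_j \tag{8}$$

with probability at least $1-1/(16J)$.

**The tree.** The root is any fixed predictor. For each $j$, draw a fresh sample of $m_j$ pairs $(\xi_i,\tau_i)$. A node $F$ at depth $j-1$ has *default bits* $\mathbb 1[L(F,\xi_i)\le\tau_i]$. Its children are the outputs of clipped bagging, with parameter $\alpha_j$, on all bit vectors within Hamming distance $8\Delta_jm_j$ of the default.

For $0<x\le1$, a Hamming ball of radius $xm$ in $\{0,1\}^m$ has at most $(e/x)^{xm}$ points. Taking $x=\min\{1,8\Delta_j\}$ shows that each node has at most $\exp(32JA/\Delta_j)$ children. We may therefore take $H_j=64JA/\Delta_j$.

**A good path exists.** The root satisfies (8) because $\Delta_0=1$. Suppose $F_{j-1}$ satisfies (8) at level $j-1$. If $R(F_{j-1})<R(h^*)$, stop. Otherwise

$$\mathbb E|L(F_{j-1},\xi)-L(h^*,\xi)|\le2\Delta_{j-1}=4\Delta_j .$$

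Given the earlier samples, the default and true bits thus differ independently, each with probability at most $4\Delta_j$. By Chernoff's bound, the true vector lies outside the Hamming ball with probability at most $e^{-4\Delta_jm_j/3}\le1/(16J)$. If it lies inside, the true-bit output $F_j$ is a child of $F_{j-1}$. A union bound over these events and the failures of (8) gives a good path with probability at least $7/8$.

Lemma 2 now gives accuracy $\varepsilon$ with probability at least $3/4$. The tree uses $O(A/\varepsilon^2)$ examples and the selection uses $O(J^3A/\varepsilon^2)$, which proves the bound.

**The listed risks are mixture-stable.** For finite $\kappa$, the condition $e_\kappa(X)\le\tau$ is equivalent to $\mathbb E[\kappa(X-\tau)_+-(\tau-X)_+]\le0$. This is linear in the law, which gives (Q). For $e_\infty$, (Q) is immediate.

The tilted risk is an increasing function of $\mathbb Ee^{\zeta X}$, which gives (M) and (Q). Concavity of the logarithm gives (D).

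If $V=\{0,1\}$, a mixture of two laws is dominated by the larger of them. So (Q) follows from (M) for every coherent risk. ∎

## Appendix B: Proofs for Section 4.2

### B.1 Proof of Lemma 3

Put $w=\min\{\eta\theta^*/4,\ \eta^2/16\}$. Choose $\Gamma>0$ so that $\beta:=\varphi(K\{|u|\ge\Gamma\})\le w\eta/4$. Let $K_s$ be $K$ translated by $s$.

**The distributions.** Given $n$, let $N=2^{n+2}$ and $E=2\Gamma N$. For $i\in[N]$, let $I_i=[2\Gamma(i-1),2\Gamma i]$, with midpoint $v_i$. For $B\subseteq[N]$, let $S_B=\{0\}\cup\bigcup_{i\in B}I_i$.

We describe inputs by their search families. Only countably many families occur as $n$ varies. Assigning them to distinct points of $\mathcal X$ gives one problem for all $n$.

For $j\in[N]$, the distribution $\mathcal D_j$ mixes three components, with weights proportional to $1$, $\eta/2$ and $w$ respectively.

- *Left.* Draw $(\nu,y)\sim P_{\rm left}$. The family is $\{K_0\otimes\nu\}$.
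- *Middle.* Draw $y\in\{0,1\}$ and $B\subseteq[N]\setminus\{j\}$ uniformly and independently. The family is $\{K_s\otimes\nu_y:s\in S_B\}$.
- *Right.* Draw $(\nu,y)\sim P_{\rm right}$. The family is $\{K_E\otimes\nu\}$.

Every location $s$ that occurs is at distance at least $\Gamma$ from $v_j$. By (3) and (B1), the risks of $h_{v_j}$ on the three components are at most

$$P_{\rm left}(\bot)+\beta,\qquad \bar c+\beta,\qquad P_{\rm right}(g)+\beta, \tag{9}$$

where $\bar c=(c_0+c_1)/2$.

**A predictor is good for at most one $j$.** Given $F$, define the rule $r_s(t)=\int F(u,t)\,K_s(du)$, and let $\theta_s=\theta(r_s)$. The loss law of $F$ under $K_s\otimes\nu$ equals that of $r_s$ under $\nu$. Translation is continuous in $L^1$, so $\theta_s$ is continuous in $s$.

Every middle family contains $K_0\otimes\nu_y$. Since $\rho$ is at least the mean, every middle example with label $y$ has

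$$L(F,\xi)\ge c_y-\mathbb P_{\nu_y}(r_0\text{ answers}). \tag{10}$$

So the middle risk of $F$ is at least $\bar c-\theta_0$.

Suppose also that $\theta_s=\theta^*$ for some $s\in I_i$ with $i\ne j$. With probability at least $1/4$, the label is one supplied by (B2) and $i\in B$. Then $L(F,\xi)\ge c_y+\eta$, which exceeds the right side of (10) by at least $\eta$. In this case the middle risk is at least $\bar c-\theta_0+\eta/4$.

Subtract $P_{\rm left}(\bot)$, $\bar c$ and $P_{\rm right}(g)$ from the three component risks of $F$. Let $\Sigma$ be the sum of these differences with weights $1,\eta/2,w$. By (B3), the first two terms together are at least $\eta\theta_0/2$. The third is always at least $-w$. There are three cases.

1. If $\theta_0\ge\theta^*$, then $\Sigma\ge\eta\theta^*/2-w\ge w$.
2. If $\theta_E\le\theta^*$, then $\Sigma\ge w\eta$ by (B4).
3. Otherwise $\theta_0<\theta^*<\theta_E$. Let $i(F)$ be the least $i$ such that $\theta_s=\theta^*$ for some $s\in I_i$. If $i(F)\ne j$, then $\Sigma\ge\eta^2/8-w\ge w$.

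In the first two cases set $i(F)=0$. The weights sum to less than $2$. So whenever $i(F)\ne j$, the bounds (9) give, under $\mathcal D_j$,

$$R(F)-R(h_{v_j})\ge w\eta/2-\beta\ge w\eta/4.$$

**The index cannot be found.** Define $\mathcal D_0$ in the same way, with $B$ uniform among all subsets of $[N]$. Then $\mathcal D_j\le2\mathcal D_0$ as measures. For any learner using $n$ examples,

$$\sum_{j=1}^N\mathbb P_{\mathcal D_j^n}\big(i(\hat F)=j\big)\le2^n\sum_{j=1}^N\mathbb P_{\mathcal D_0^n}\big(i(\hat F)=j\big)\le2^n=N/4.$$

So for some $j$, the excess risk is at least $w\eta/4$ with probability at least $3/4$. This gap does not depend on $n$. ∎

### B.2 Proof of Theorem 2

Let $\Phi$ be the standard normal distribution function. By continuity of $\rho$, choose $m>0$ with $\varphi(\Phi(-m))<c$. Let $\nu_y=\mathcal N((2y-1)m,1)$ and $\theta^*=(1-\gamma)/2$. Since $\rho(g;\nu_y,y)=\varphi(\Phi(-m))$, (B1) holds.

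Suppose $\theta(r)\le\theta^*$. Then $r$ abstains with probability at least $\gamma$ under each $\nu_y$. Conditioning on the event that the loss is at least $c$ gives

$$\rho(r;\nu_y,y)\ge c+(1-c)\,\mathbb P_{\nu_y}(r\text{ answers }1-y). \tag{11}$$

*(B2).* Choose $t_0$ with $\bar\nu\{|t|>t_0\}\le\theta^*/2$. On $[-t_0,t_0]$, both densities are at least $e^{-2mt_0}$ times the density of $\bar\nu$. Every answer is wrong for one of the labels. So if $\theta(r)=\theta^*$, the two probabilities in (11) sum to at least $e^{-2mt_0}\theta^*/2$. One of the two risks is then at least $c+(1-c)e^{-2mt_0}\theta^*/4$.

*(B3).* Let $P_{\rm left}$ be uniform on the four pairs $(\nu_{y'},y)$ with $y,y'\in\{0,1\}$. Since $\rho$ is at least the mean, $P_{\rm left}(r)\ge c+(1/2-c)\theta(r)$. Also $P_{\rm left}(\bot)=c$.

*(B4).* Let $P_{\rm right}$ be uniform on $(\nu_0,0)$ and $(\nu_1,1)$. If $\theta(r)\le\theta^*$, then (11) gives $P_{\rm right}(r)\ge c$. Also $P_{\rm right}(g)=\varphi(\Phi(-m))<c$.

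These data form a barrier for small enough $\eta$. Lemma 3 with $K=\mathcal N(0,1)$ proves (a).

For (b), fix $n$ and keep the notation of B.1. Assign distinct multiples $t_B$ of $2E$ to the sets $B\subseteq[N]$, and put

$$M=\bigcup_B(t_B+S_B),\qquad\mathcal P=\{\mathcal N((u,0),I):u\in M\}.$$

Realise each example by an input whose second coordinate is the required mean $\pm m$. Its first coordinate is

- $-\max M$ for a left example,
- $-t_B$ for a middle example, and
- $E-\min M$ for a right example.

Each translated family contains the family used in B.1, so all lower bounds on the risks of $F$ remain valid. The additional locations lie at $s\le0$ for left examples, at $s\ge E$ for right examples, and outside $[0,E]$ for middle examples. So (9) also remains valid.

The rest of B.1 is unchanged, and we may take $\varepsilon_0=w\eta/8$. Finally, rescaling the plane preserves $\mathcal H_\bot$ and moves the bounded set of means into any neighbourhood of the origin. ∎

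### B.3 Proof of Lemma 4

Assume that no such $q,\theta^*$ exist. Call $X$ *acceptable* if $\rho(X)\le0$. The acceptable variables form a convex cone, closed under conditional expectation and under pointwise decrease. The variable $X-\rho(X)$ is always acceptable.

If no acceptable $X$ has $\mathbb EX_+>0$, then $\rho=e_\infty$. Otherwise put

$$\kappa=\inf\{\mathbb EX_-/\mathbb EX_+:\ X\text{ acceptable},\ \mathbb EX_+>0\}\in[1,\infty).$$

Applying this definition to $X-\rho(X)$ gives $e_\kappa\le\rho$.

For the converse, let $Y$ take finitely many values and satisfy $\kappa\,\mathbb EY_+<\mathbb EY_-$. We show that $Y$ is acceptable. We may assume $\mathbb EY_+>0$. Choose an acceptable $X$ whose ratio $t=\mathbb EX_-/\mathbb EX_+$ satisfies $t\,\mathbb EY_+\le\mathbb EY_-$.

Condition $X$ on the partition $\{X>0\},\{X\le0\}$ and rescale. This gives an acceptable variable $\mathbb 1_A-c'$ with the same ratio $t$, where $q=\mathbb P(A)\in(0,1)$ and $\varphi(q)\le c'<1$. By our assumption and monotonicity, for every $\theta\in(0,1)$ a variable is acceptable if it equals

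$$1-c'\text{ with probability }\theta q,\qquad -c'\text{ with probability }\theta(1-q),\qquad 0\text{ otherwise}.$$

Let $U,U'$ be disjoint events of positive probability. For small $\theta$, place the positive part of this variable inside $U$ and its negative part inside $U'$. Conditioning on the partition generated by $U$ and $U'$, and rescaling, shows that

$$Z_{U,U'}=\frac{\mathbb 1_U}{\mathbb P(U)}-t\,\frac{\mathbb 1_{U'}}{\mathbb P(U')}$$

is acceptable. Let $U$ range over the level sets on which $Y$ is positive, and $U'$ over those on which it is negative. Then

$$\sum_{U,U'}\mathbb E[Y\mathbb 1_U]\,\frac{\mathbb E[Y_-\mathbb 1_{U'}]}{\mathbb EY_-}\,Z_{U,U'}=Y_+-\frac{t\,\mathbb EY_+}{\mathbb EY_-}\,Y_-\ \ge\ Y,$$

so $Y$ is acceptable.

Apply this to $Y=X-\tau$, for any finitely valued $X$ and any $\tau>e_\kappa(X)$. It gives $\rho(X)\le e_\kappa(X)$. Both risks are 1-Lipschitz in the supremum norm, so $\rho=e_\kappa$ on all bounded variables. ∎

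### B.4 Proof of Theorem 3

Theorem 1 gives (3)⇒(1), and (1)⇒(2) is immediate. Suppose $\rho$ is not an expectile. We construct a barrier.

**A ratio inequality.** Let $q\in(0,1)$ and $c=\varphi(q)<1$. Suppose a law $\mu$ has mass $u$ at $1$, mass $v$ at $0$, and the rest at $c$. We claim that

$$\rho(\mu)\le c\quad\Longrightarrow\quad \frac uq\le\frac v{1-q}. \tag{12}$$

Suppose $u/q>t:=v/(1-q)$. As $u+v\le1$, we have $t<1$, so $t':=\min\{1,u/q\}>t$. For $\psi\in\Psi$, concavity gives $\psi(1-v)\ge t\psi(q)+1-t$ and $\psi(u)\ge t'\psi(q)$. The integral in (2) equals $c\,\psi(1-v)+(1-c)\psi(u)$. Letting $\psi(q)$ approach $c$ gives

$$\rho(\mu)\ge c+c(1-c)(t'-t)>c,$$

which proves (12).

**The barrier.** Take $q_0,\theta^*$ from Lemma 4. Put $q_1=\min\{q_0,1-q_0\}/2$ and $c_y=\varphi(q_y)\in(0,1)$. Add a third label $*$ with $\ell(a,*)=\mathbb 1[a\ne\bot]$. Let

$$\nu_0=(1-q_0)\delta_{-1}+q_0\delta_1,\qquad\nu_1=q_1\delta_{-1}+(1-q_1)\delta_1 .$$

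Then (B1) holds with equality.

*(B2).* Only the values of a rule at $\pm1$ matter. Suppose that at $-1$ it answers $0$ with probability $a_0$ and $1$ with probability $b_0$. Suppose that at $+1$ it answers $1$ with probability $a_1$ and $0$ with probability $b_1$. Write $o_y=q_y/(1-q_y)$. Since $q_0+q_1<1$, we have $o_0o_1<1$.

If $\rho(r;\nu_y,y)\le c_y$ for both labels, then (12) gives

$$a_1+b_0/o_0\le a_0+o_0b_1,\qquad a_0+b_1/o_1\le a_1+o_1b_0 .$$

Adding these yields $b_0(1/o_0-o_1)+b_1(1/o_1-o_0)\le0$. So $b_0=b_1=0$, and then $a_0=a_1=\theta(r)$. If $\theta(r)=\theta^*$, the loss law for label $0$ is $(1-\theta^*)\delta_{c_0}+\theta^*\mathrm{Bern}(q_0)$. Its risk exceeds $c_0$ by Lemma 4, a contradiction.

Thus $\max_y\{\rho(r;\nu_y,y)-c_y\}$ is positive on the compact set of rules on $\{\pm1\}$ with $\theta(r)=\theta^*$. It is lower semicontinuous, so it has a positive minimum there.

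*(B3).* Let $P_{\rm left}$ be concentrated on $(\bar\nu,*)$. Then $P_{\rm left}(r)\ge\theta(r)$ and $P_{\rm left}(\bot)=0$.

*(B4).* Let $P_{\rm right}$ be uniform on $(\delta_{-1},0)$ and $(\delta_1,1)$, so that $P_{\rm right}(g)=0$. If $\theta(r)\le\theta^*$, then $r$ abstains with probability at least $1-\theta^*$ at one of the two points. Hence $P_{\rm right}(r)\ge(1-\theta^*)\min\{c_0,c_1\}/2$.

These data form a barrier for small enough $\eta$. Lemma 3 applies with $K$ uniform on $[-1,1]$, because $\varphi(0)=0$. So statement (2) fails. ∎

## Appendix C: Proof of Theorem 4

**Minima of mixture-stable objectives.** Let $\rho_1,\dots,\rho_U$ be mixture-stable, and let $L'=\min_{u\le U}L_{\rho_u}$. We first show that $L'$ can be learned to accuracy $\varepsilon$ from

$$O\big(k^2d\,\varepsilon^{-3}\log(2U)\log^4(kd/\varepsilon)\big) \tag{13}$$

examples.

Fix $h^*$ within $\varepsilon/4$ of optimal for $L'$, and let $u^*(\xi)$ attain the minimum defining $L'(h^*,\xi)$. Apply Lemma 1 with $\rho_\xi=\rho_{u^*(\xi)}$. The resulting objective is at least $L'$ for every predictor, and equals $L'$ at $h^*$. So (8) holds for $L'$, with the parameters and probability given in A.3.

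Clipped bagging needs $u^*(\xi)$ only at the training examples. Give each node at depth $j-1$ one child for each of the $(2U)^{m_j}$ assignments of indices and bits to sample $j$. The child with the true assignment is always present. Following these children until one beats $h^*$, or depth $J$ is reached, gives a good path with probability at least $15/16$. Here $H_j=O(A\log(2U)/\Delta_j^2)$, and Lemma 2 gives (13).

For each objective $L$ in the theorem, it now suffices to find such an $L'$ with $L\le L'\le L+\varepsilon/2$, and to learn $L'$ to accuracy $\varepsilon/2$.

**Part (a).** Choose $\beta>0$ with $\varphi(\beta)\le\varepsilon/2$. Partition the simplex of laws on $V$ into finitely many cells of total-variation diameter at most $\beta$. Let $\mathcal C$ range over the convex hulls of nonempty unions of cells. Write $\mu^t=(1-t)\mu+t\delta_0$, and define

$$t_{\mathcal C}(\mu)=\inf\{t\in[0,1]:\mu^t\text{ is stochastically dominated by a member of }\mathcal C\},$$

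$$\rho_{\mathcal C}(\mu)=\min\Big\{1,\ \sup_{\mathcal C}\rho+t_{\mathcal C}(\mu)\Big\}.$$

Each $\rho_{\mathcal C}$ is mixture-stable. Property (M) is clear. Property (Q) holds because the feasible values of $t$ are upward closed and $\mathcal C$ is convex. Property (D) follows from $(\mu^s)^t=\mu^{s+t-st}$. Moreover, (M) and (D) for $\rho$ give $\rho\le\rho_{\mathcal C}$.

Fix $F$ and $\xi$. The set of laws $\{\mu(F,p,y):p\in\mathcal P(x)\}$ is convex. Let $\mathcal C$ be the convex hull of the cells that meet it. Then $t_{\mathcal C}$ vanishes on this set, and by convexity every member of $\mathcal C$ is within $\beta$ of it. By (3), $L_{\rho_{\mathcal C}}(F,\xi)\le L_\rho(F,\xi)+\varepsilon/2$. Thus $L'=\min_{\mathcal C}L_{\rho_{\mathcal C}}$ is the required approximation.

**Part (b).** For $u>0$, let

$$\rho_u=\min\{1,\ u+T_{\ln(1/\gamma)/u}\}.$$

This is mixture-stable because the tilted risk is. Since $L^{\rm ex}\le1$, we have $L^{\rm ex}=\inf_{u>0}L_{\rho_u}$.

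The tilted risk is nondecreasing in $\zeta$, so $\rho_{u'}\le\rho_u+(u'-u)$ for $u'\ge u$. Also $\rho_u\equiv1$ for $u\ge1$. Restricting $u$ to the first $U=\lceil2/\varepsilon\rceil$ positive multiples of $\varepsilon/2$ therefore raises the infimum by at most $\varepsilon/2$. Substituting this $U$ into (13) proves the bound. ∎
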